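# Worst-Case Min-Entropy of Keys for Information Theoretically Secure Deterministic Encryptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwamoto and Ohta showed that the *a posteriori* relaxation of perfect secrecy, $\mathsf{PS}_{*M}(\varepsilon)$, is strictly stronger than statistical indistinguishability, $\mathsf{IND}(\varepsilon)$. We determine the worst-case cost of this difference in key entropy. As in their model, one of $n$ messages is encrypted deterministically and decrypted without error. The key distribution is arbitrary but known to the designer. For small $\varepsilon$, the least min-entropy at which every key distribution admits an $\mathsf{IND}(\varepsilon)$-secure cipher is
$$\max\{\log n+\tfrac12\log(1/\varepsilon),\ \log(1/\varepsilon)\}\pm O(1),$$
whereas for $\mathsf{PS}_{*M}(\varepsilon)$ it is $\log n+\log(1/\varepsilon)\pm O(1)$. Thus, for $\varepsilon\ge n^{-2}$, indistinguishability needs only half the entropy loss incurred by extracting a nearly uniform key for the one time pad. This saving is impossible with $n$ cryptograms, but $(1+\theta)n+4$ cryptograms suffice for any fixed $\theta>0$. We also determine the optimal worst-case order of the mutual information between message and cryptogram.

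## I. Introduction

Perfect secrecy (PS) asks that a message and its cryptogram be independent. For $n$ messages, the one time pad attains it with a uniform key of $\log n$ bits [1]. Iwamoto–Ohta [2] compared five relaxations of PS based on the variational distance. Four of them, including indistinguishability (IND) and semantic security (SS), are equivalent up to constant factors. The fifth, $\mathsf{PS}_{*M}$, requires the posterior distribution of the message to be close to the prior for every cryptogram. They separated it from the others by exhibiting one cipher that is IND-secure but not $\mathsf{PS}_{*M}$-secure.

Such an example does not tell us whether the stronger notion needs more key, since a different cipher might use the same key better. The later lower bounds of Dodis [3] and Iwamoto–Ohta–Shikata [4] do not settle this either. They show that about $n$ key values are necessary, and a uniform key with $n$ values already satisfies every notion.

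The model of [2], however, allows an arbitrary key distribution and gives the sender no other randomness. It is then natural to ask how much min-entropy *guarantees* security, whatever the distribution may be. The standard method is to extract a nearly uniform pad by grouping key values greedily, as in Vembu–Verdú [5]. If all key probabilities are at most $p$, this gives advantage $O(np)$ under all five notions. Equivalently, the *entropy loss*, that is, the min-entropy needed beyond $\log n$, is $\log(1/\varepsilon)+O(1)$. To our knowledge, no better general bound has been available in this model.

Related questions have been studied in other models. When the key distribution is known only to belong to a family, McInnes–Pinkas [6] showed that high entropy does not ensure secure encryption. Dodis–Spencer [7] found families that allow encryption of one bit but not extraction. Bosley–Dodis [8] showed that encryption of sufficiently long messages implies extraction of nearly as many bits. Barak et al. [9] reduced the entropy loss of key derivation for certain applications, using a public random seed. For a single known distribution, min-entropy $\log n$ is necessary for exact PS (see Ho et al. [10]), and it is sufficient if the sender has private coins (Remark 1).

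In this paper we solve the problem for deterministic encryption with a known key distribution, up to constant factors in the advantage. For $p\le1/n$, the optimal worst-case advantage is $\Theta(n^2p^2+p)$ under IND, but $\Theta(np)$ under $\mathsf{PS}_{*M}$. Hence the gap of [2] is worth $\min\{\frac12\log(1/\varepsilon),\log n\}\pm O(1)$ bits of min-entropy. The main step is a cipher that attains the quadratic bound for every key distribution. It combines four classical tools: a Dirichlet-type pigeonhole argument, Walker's alias method [11], Beck–Fiala rounding [12], and prolongation of Latin squares [13]. We make no claim about computational efficiency.

Section II fixes the model and summarizes the results. Section III gives the construction and matching lower bounds for IND. Section IV treats the mutual information, and Section V measures the gap between $\mathsf{PS}_{*M}$ and the other notions. Auxiliary lemmas are proved in the Appendix.

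## II. Preliminaries

All sets are finite, and $\log$ has base $2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $d(P,P')=\frac12\sum_x|P(x)-P'(x)|$ and identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$.

Let $\mathcal M$, $\mathcal K$, $\mathcal C$ be the sets of messages, keys and cryptograms, with $n=|\mathcal M|\ge2$. A *cipher* $\Sigma=(P_K,\mathsf{Enc},\mathsf{Dec})$ consists of a key distribution and deterministic maps satisfying $\mathsf{Dec}(\mathsf{Enc}(m,k),k)=m$. Thus it is specified by an injection $\mathsf{Enc}(\cdot,k):\mathcal M\to\mathcal C$ for each key. The key $K$ is independent of the message $M$, and $C=\mathsf{Enc}(M,K)$. Put $W(c|m)=\Pr\{\mathsf{Enc}(m,K)=c\}$. Each key sends at most one message to $c$, so
$$\sum_{m}W(c|m)\le1\qquad(c\in\mathcal C).\tag{1}$$

**Definition 1 ([2]).** A cipher is secure in one of the following senses if the corresponding condition holds for every message distribution $P_M$.

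- $\mathsf{PS}_{*M}(\varepsilon)$: $d(P_{M|C}(\cdot|c),P_M)\le\varepsilon$ whenever $P_C(c)>0$.
- $\mathsf{PS}_{C*}(\varepsilon)$: $d(W(\cdot|m),P_C)\le\varepsilon$ for all $m$.
- $\mathsf{PS}_{CM}(\varepsilon)$: $d(P_{CM},P_CP_M)\le\varepsilon$.
- $\mathsf{IND}(\varepsilon)$: $d(W(\cdot|m),W(\cdot|m'))\le\varepsilon$ for all $m,m'$.
- $\mathsf{SS}(\varepsilon)$: for each $f:\mathcal C\to\{0,1\}$ there is a random bit $V_f$, independent of $M$, such that $|\Pr\{f(C)=g(M)\}-\Pr\{V_f=g(M)\}|\le\varepsilon$ for all $g:\mathcal M\to\{0,1\}$. □

Theorems 2–4 of [2] imply that, for $\mathsf X\in\{\mathsf{PS}_{C*},\mathsf{PS}_{CM},\mathsf{SS}\}$,
$$\mathsf{IND}(\varepsilon)\Rightarrow\mathsf X(\varepsilon)\Rightarrow\mathsf{IND}(4\varepsilon).\tag{2}$$

Let $\mathrm{ind}(\Sigma)$ and $\mathrm{ps}(\Sigma)$ be the least $\varepsilon$ for which $\Sigma$ is $\mathsf{IND}(\varepsilon)$- and $\mathsf{PS}_{*M}(\varepsilon)$-secure, respectively. Let $\mathrm{mi}(\Sigma)=\sup_{P_M}I(M;C)$, measured in nats.

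**Definition 2.** A key distribution is *$p$-bounded* if $\max_kP_K(k)\le p$, that is, if its min-entropy is at least $\log(1/p)$. Define
$$\mathrm{ind}(n,p)=\sup_{P_K\ p\text{-bounded}}\ \min_{\mathsf{Enc},\mathsf{Dec}}\ \mathrm{ind}(\Sigma),$$
where the sizes of $\mathcal K$ and $\mathcal C$ are unrestricted. Define $\mathrm{ps}(n,p)$ and $\mathrm{mi}(n,p)$ in the same way. □

The following standard bounds describe extraction followed by the one time pad. A proof is included in Appendix A.

**Lemma 1.** Let $0<p\le1/n$. Every $p$-bounded key distribution admits a cipher with $|\mathcal C|=n$ and
$$\mathrm{ind}(\Sigma)\le np/2,\qquad\mathrm{ps}(\Sigma)\le2np,\qquad\mathrm{mi}(\Sigma)\le n^2p^2.\qquad\square$$

Our results say how far these bounds can be improved. For all $n\ge2$ and $0<p\le1/n$:

- $\mathrm{ind}(n,p)=\Theta(n^2p^2+p)$. Under the restriction $|\mathcal C|=n$, the order becomes $np$.
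- $\mathrm{mi}(n,p)=\Theta(n^4p^4+np^2)$.
- $\mathrm{ps}(n,p)=\Theta(np)$.

**Remark 1.** The lower bounds depend on $\mathsf{Enc}$ being deterministic, as it is in [2]. A $(1/n)$-bounded distribution is a mixture of uniform distributions on $n$-element sets. A sender with private coins can sample such a set conditionally on $K$, publish it, and use the position of $K$ in it as a perfect pad. See [14] for a quantum version of this known argument. □

## III. Min-Entropy and Indistinguishability

An extractor divides the keys into groups of nearly equal probability, and each group may be off by about one key. A cipher has more freedom, because the grouping may depend on the message and the cryptograms need not be equally likely. We first show how to use this freedom.

**Theorem 1.** Let $0<p\le1/n$ and $0<\theta\le1/2$. Every $p$-bounded key distribution admits a cipher for $n$ messages with $|\mathcal C|\le(1+\theta)n+4$ and
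$$\mathrm{ind}(\Sigma)\le\frac{2^{14}n^2p^2+2^9p}{\theta}.\qquad\square$$

We derive this from a pointwise statement, which is also used in Section IV.

**Lemma 2.** Let $N\ge3$ be odd, $0<\theta\le1/2$, and $0<Np\le2^{-13}\theta$. Put
$$J=\lfloor\theta N\rfloor+2,\qquad\kappa=\frac{3300Np^2+200p/N}{\theta},$$
so that $J\le(N-1)/2+2\le N$. Every $p$-bounded key distribution admits a cipher with $\mathcal M=\mathbb Z_N$ and $\mathcal C=\mathbb Z_N\cup\{\infty_0,\dots,\infty_{J-1}\}$ such that
$$|W(c|m)-Q(c)|\le\kappa+z(c,m)\qquad\text{for all }c,m.\tag{3}$$
Here $Q$ and $z$ are nonnegative functions, $Q(c)\ge1/(12N)$ for $c\in\mathbb Z_N$, and $\sum_cz(c,m)\le2p$ for every $m$. □

*Proof of Theorem 1:* If $np\ge2^{-14}\theta$, Lemma 1 suffices. Otherwise, let $N$ be the odd member of $\{n,n+1\}$. Since $N\le3n/2$, Lemma 2 applies, and we restrict its cipher to $n$ messages. There are $N+J\le(1+\theta)n+4$ cryptograms. By (3), the triangle inequality, and $N+J\le2N$,
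$$\mathrm{ind}(\Sigma)\le2N\kappa+2p\le(14850n^2p^2+401p)/\theta.\qquad\square$$

The idea behind Lemma 2 is as follows. Most keys belong to large blocks of almost equally likely keys. A suitable group of the remaining keys has almost the same probability as a set of block keys, and can take its place. The displaced block keys are then inserted into a cyclic Latin square by prolongation, which creates the cryptograms $\infty_j$.

*Proof of Lemma 2:*

*Step 1: Blocks.* Give key $k$ the weight $w(k)=P_K(k)/p\le1$, and extend $w$ additively to sets. Scan the keys, closing a group as soon as its weight reaches $1$. This produces $R$ groups, called *items*, with weights in $[1,2)$, and a residual set of weight less than $1$. In particular, $2R+1>1/p$. All keys of an item will use the same injection.

Sort the items by weight and form $B=\lfloor R/(5N)\rfloor$ consecutive blocks of $5N$ items each. By the assumption on $Np$,
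$$B>\frac1{10Np}-2\ge\frac1{11Np},\qquad\theta B\ge500.\tag{4}$$
Put $\gamma=25/(\theta B)$. The *range* of a collection of numbers is its maximum minus its minimum. Call a block *narrow* if its weights have range at most $\gamma$. The ranges of the blocks sum to at most $1$, so at most $\theta B/25$ blocks are not narrow.

Index the narrow blocks by $\tau=1,\dots,D$, where $0.98B\le D\le B$. Let $\mu_\tau\in[1,2)$ be the mean weight in block $\tau$. Items outside the narrow blocks are called *loose*. By (4), their number is at most
$$5N(\theta B/25+1)\le0.21\,\theta NB.\tag{5}$$

*Step 2: Exchanges.* An *exchange* is a pair $(G,H)$, where $G$ is a set of loose items and $H\subseteq\{1,\dots,D\}$. Its *error* is $w(G)-\sum_{\tau\in H}\mu_\tau$. A *bundle* is a collection of exchanges whose sets $H$ are pairwise disjoint. Put
$$s=\lfloor D/2\rfloor,\qquad\delta=\frac4{s+2}\le\frac8D\le\frac\gamma4<1.$$

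Start with an empty bundle and repeat the following while at least $s$ loose items are unassigned. Take $s$ unassigned loose items and $s$ indices not yet used by the current bundle. By Lemma 3 in Appendix B, they contain an exchange with $G$ and $H$ nonempty and error in $[-\delta,\delta]$. Add it to the bundle and mark the items of $G$ as assigned. If fewer than $s$ indices now remain unused, close the bundle and start a new empty one.

Each of these exchanges satisfies $|H|\le w(G)+\delta<2|G|+1$, and hence $|H|\le2|G|$. A closed bundle uses more than $D/2$ indices, so it contains more than $D/4$ loose items. By (5), at most $0.84\,\theta NB/D\le\theta N$ bundles are closed.

The loose items left at the end form a set $G^*$ of weight less than $2s\le D$. The partial sums of the $\mu_\tau$ rise from $0$ to at least $D$ in steps smaller than $2$. Hence some $H^*$ makes the error of $(G^*,H^*)$ at most $1$ in absolute value. We call this exchange *exceptional* and give it a bundle of its own. There are now at most $J\le N$ bundles, and every loose item belongs to exactly one exchange.

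*Step 3: Balancing the errors.* We distribute the exchanges among bins $i\in\mathbb Z_N$, treating the exceptional error as $0$ for the moment. Apply Lemma 4 in Appendix B to the nonnegative errors, with one list for each bundle and empty lists added if necessary. Apply it again to the absolute values of the negative errors. Each bin then receives exchanges from at most four bundles, and the total errors of any two bins differ by at most $8\delta\le2\gamma$.

Let $r(\tau,i)$ be the number of exchanges in bin $i$ with $\tau\in H$, and put $t_\tau=\sum_ir(\tau,i)$. A bundle uses each index at most once, so
$$r(\tau,i)\le4,\qquad t_\tau\le J.$$
Renumber the narrow blocks so that $t_1\ge\dots\ge t_D$. For $0\le j<N$ and $0\le\ell\le D$, put
$$\ell_j=|\{\tau:t_\tau>j\}|,\qquad U_\ell=\mu_1+\dots+\mu_\ell.$$
Thus $\tau\le\ell_j$ if and only if $j<t_\tau$.

*Step 4: Distributing the narrow blocks.* Divide the items of block $\tau$ as follows:

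- bin $i$ receives $4-r(\tau,i)$ items;
- of the boxes $E_0,\dots,E_{N-1}$, each $E_j$ with $j<t_\tau$ receives one item;
- a box $Y_\tau$, used for this block only, receives $N$ items.

These numbers add up to $(4N-t_\tau)+t_\tau+N=5N$. By Lemma 5 in Appendix B, we can choose the items so that the weight received by each bin or box is within $4\gamma$ of the value computed from the means $\mu_\tau$. In particular,
$$|w(E_j)-U_{\ell_j}|\le4\gamma,\qquad|w(Y_\tau)-N\mu_\tau|\le4\gamma.\tag{6}$$

Let $Z_i$ consist of all items in bin $i$, including the loose items of its exchanges. Then $w(Z_i)$ is within $4\gamma$ of the nonnegative number
$$\sum_{(G,H)\text{ in bin }i}w(G)+\sum_\tau(4-r(\tau,i))\mu_\tau,$$
which equals $4U_D$ plus the true total error of bin $i$. Let $T\ge0$ be this number for some bin not containing the exceptional exchange. Step 3 gives
$$|w(Z_i)-T|\le6\gamma,\tag{7}$$
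except that the bound is $6\gamma+1$ for the bin containing the exceptional exchange.

Next we label the items of $Y_\tau$ as $y(\tau,x)$, $x\in\mathbb Z_N$. Write $S_\ell(x)=\sum_{\tau\le\ell}w(y(\tau,x))$. For $\tau=1,\dots,D$ in turn, choose the labels so that the weights $w(y(\tau,x))$ are ordered oppositely to the values $S_{\tau-1}(x)$. The range of the sum of two oppositely ordered sequences is at most the larger of their ranges. Hence every $S_\ell$ has range at most $\gamma$. By (6), its mean is within $4D\gamma/N$ of $U_\ell$, so
$$|S_\ell(x)-U_\ell|\le\gamma+4D\gamma/N\qquad\text{for all }\ell,x.\tag{8}$$

*Step 5: The cipher.* With arithmetic in $\mathbb Z_N$, define
$$\mathsf{Enc}(m,k)=\begin{cases}
m,&k\text{ is residual},\\
i+m,&k\text{ lies in an item of }Z_i,\\
j+2m,&k\text{ lies in an item of }E_j,\\
x+m,&k\in y(\tau,x)\text{ and }(x-m)\bmod N\ge t_\tau,\\
\infty_{(x-m)\bmod N},&k\in y(\tau,x)\text{ and }(x-m)\bmod N<t_\tau.
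\end{cases}$$
For each key, the cryptogram determines $m$. In the third line this uses that $N$ is odd.

Fix $m$. The keys sending $m$ to $\infty_j$ have total weight $S_{\ell_j}(m+j)$, which is close to $U_{\ell_j}$ by (8). For $c\in\mathbb Z_N$, put $x=c-m$ and $j=c-2m=x-m$. The nonresidual keys sending $m$ to $c$ have total weight
$$w(Z_x)+w(E_j)+S_D(x)-S_{\ell_j}(x).$$
By (6)–(8), this is within $12\gamma+8D\gamma/N$ of $T+U_D$, apart from an additional error of at most $1$ at a single $c$.

Set $Q(\infty_j)=pU_{\ell_j}$, and $Q(c)=p(T+U_D)$ for $c\in\mathbb Z_N$. By (4), the latter is at least $pD\ge0.98/(11N)\ge1/(12N)$. Moreover, $\gamma\le275Np/\theta$ and $D\gamma\le25/\theta$, so
$$p(12\gamma+8D\gamma/N)\le\kappa.$$
The exceptional exchange and the residual keys each add an error of at most $p$ at one cryptogram. Collecting these two errors in $z(\cdot,m)$ proves (3). □

Both terms in Theorem 1 are necessary, and so is some expansion of the cryptogram set.

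**Theorem 2.** Let $0<p\le1/n$. Then
$$\mathrm{ind}(n,p)\ge\max\{p/4,\ n^2p^2/640\}.$$
Moreover, for some $p$-bounded key distribution, every cipher with $|\mathcal C|=n$ has $\mathrm{ind}(\Sigma)\ge np/8$. □

The first bound comes from the following example, which we use again in later sections.

**Example 1.** Let $R=\lceil1/p\rceil$ and $u=1/(2R+1)$, so that $p/4\le u\le p/2$. Take $R$ keys of probability $2u$ and one key $k^*$ of probability $u$. This distribution is $p$-bounded.

In any cipher with this key, $W(c|m)$ is an odd multiple of $u$ if $c=\mathsf{Enc}(m,k^*)$, and an even multiple otherwise. Hence, for $m\ne m'$, the distributions $W(\cdot|m)$ and $W(\cdot|m')$ differ by at least $u$ at two cryptograms. Thus $\mathrm{ind}(\Sigma)\ge p/4$.

Now fix $m$ and let $c=\mathsf{Enc}(m,k^*)$. By (1), some $m'\ne m$ has $W(c|m')\le1/(n-1)\le2/n$. Put $a=W(c|m)$ and $b=W(c|m')$. Since $a+b\le2b+|a-b|$ and $u\le1/(2n)$,
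$$|a-b|\ge u\ge\frac p4,\qquad\frac{|a-b|}{a+b}\ge\frac{u}{4/n+u}\ge\frac{np}{18}.\tag{9}$$
□

*Proof of Theorem 2:* Example 1 gives the bound $p/4$. For the quadratic bound, put $s=\lfloor n/2\rfloor$ and $\eta=np/20$. Take $\lceil1/p\rceil$ keys of probability $v$ and $s$ *special* keys of probability $(1-\eta)v$, where $v$ normalizes the distribution. Since
$$1/p\le1/v\le1/p+1+n/2\le2/p,$$
we have $p/2\le v\le p$.

Consider any cipher with this key. Let $\sigma(c,m)$ be the number of special keys sending $m$ to $c$. Call $m'$ *good for $c$* if $\sigma(c,m')=0$ and $W(c|m')\le4/n$. At most $s\le n/2$ messages fail the first condition. By (1), at most $n/4$ fail the second. Hence at least $n/4$ messages are good for each $c$.

We claim that, if $m'$ is good for $c$, then for every $m$,
$$|W(c|m)-W(c|m')|\ge\eta v\,\sigma(c,m).\tag{10}$$
Write $\sigma=\sigma(c,m)$. Both $W(c|m')/v$ and $W(c|m)/v+\eta\sigma$ are integers, which proves (10) when $\eta\sigma\le1/2$. When $\eta\sigma>1/2$, we have instead
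$$W(c|m)-\eta v\sigma\ge(1-2\eta)v\sigma\ge\frac{0.9v}{2\eta}\ge\frac{4.5}n>W(c|m').$$
This proves the claim. Sum (10) over $c$, $m$ and the good $m'$, and use $\sum_{c,m}\sigma(c,m)=ns$. We obtain
$$2n(n-1)\,\mathrm{ind}(\Sigma)\ge\frac n4\,\eta v\,ns.$$
Since $s\ge(n-1)/2$, it follows that $\mathrm{ind}(\Sigma)\ge\eta vn/16\ge n^2p^2/640$.

For the last assertion, take a uniform key with $R$ values, where $1/p\le R<1/p+n$ and $R\equiv s\pmod n$. Suppose $|\mathcal C|=n$. Every key then acts as a bijection, so for each $c$ the integers $a_m=RW(c|m)$ sum to $R$. Put $n_t=|\{m:a_m\ge t\}|$, so that $\sum_{t\ge1}n_t=R$. Let $\|x\|$ be the distance from $x$ to the nearest multiple of $n$. By the triangle inequality for $\|\cdot\|$,
$$\sum_{m<m'}|a_m-a_{m'}|=\sum_{t\ge1}n_t(n-n_t)\ge\frac n2\sum_{t\ge1}\|n_t\|\ge\frac n2\|R\|=\frac{ns}2.$$
Summing over $c$ gives $n(n-1)R\,\mathrm{ind}(\Sigma)\ge n^2s/2$. Hence $\mathrm{ind}(\Sigma)\ge n/(4R)\ge np/8$. □

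**Remark 2.** The last assertion covers every method that derives a pad in $\mathbb Z_n$ from the key and adds it to the message. More generally, it covers all ciphers described by doubly stochastic matrices in [2, Theorem 1]. □

## IV. Min-Entropy and Mutual Information

The improvement over the one time pad is not specific to the variational distance.

**Theorem 3.** For $0<p\le1/n$, we have $\mathrm{mi}(n,p)=\Theta(n^4p^4+np^2)$. □

*Proof of Theorem 3:* We begin with the lower bound. Let $M$ be uniform on two messages $m,m'$, and put $a_c=W(c|m)$ and $b_c=W(c|m')$. Whenever $a_c+b_c>0$,
$$d(P_{M|C}(\cdot|c),P_M)=\frac{|a_c-b_c|}{2(a_c+b_c)}.\tag{11}$$
Apply Pinsker's inequality $D(P\|P')\ge2d(P,P')^2$ for each such $c$, and then the Cauchy–Schwarz inequality. This gives
$$I(M;C)\ge\sum_c\frac{(a_c-b_c)^2}{4(a_c+b_c)}\ge\frac12\,d(W(\cdot|m),W(\cdot|m'))^2.$$
By Theorem 2, $\mathrm{mi}(n,p)\ge n^4p^4/(2\cdot640^2)$. For the key of Example 1, (9) shows that a single term of the sum is at least $np^2/288$.

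We turn to the upper bound. If $np\ge2^{-17}$, Lemma 1 suffices. Otherwise, split the keys greedily into two sets with probabilities $\pi_1,\pi_2\ge1/3$. Both conditional key distributions are $3p$-bounded. Let $N$ be the odd member of $\{n,n+1\}$. Since $3Np\le2^{-14}$, Lemma 2 applies to both distributions with $\theta=1/2$. Let $Q_1,Q_2$ be the resulting functions.

Combine the two ciphers on $\mathcal C=\mathbb Z_N\times\{1,2\}$ as follows. For keys in the $i$th set, rename $c\in\mathbb Z_N$ as $(c,i)$ and $\infty_j$ as $(j,3-i)$. This renaming is injective because $J\le N$. Extend each $Q_i$ by zero and put $Q=\pi_1Q_1+\pi_2Q_2$. Then $Q\ge1/(36N)$ on all of $\mathcal C$. By (3), for every $m$,
$$\sum_c(W(c|m)-Q(c))^2=O\big(n(np^2+p/n)^2+p^2\big)=O(n^3p^4+p^2).$$
Inequality (14) in Appendix A now gives $\mathrm{mi}(\Sigma)=O(n^4p^4+np^2)$. □

## V. A Gap in Min-Entropy between Perfect Secrecy and Indistinguishability

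Under $\mathsf{PS}_{*M}$, extraction followed by the one time pad is already optimal in the worst case, up to a constant factor.

**Theorem 4.** For $0<p\le1/n$, we have $np/36\le\mathrm{ps}(n,p)\le2np$. □

*Proof of Theorem 4:* The upper bound is in Lemma 1. For the lower bound, take any cipher with the key of Example 1, and let $M$ be uniform on the two messages in (9). Then (11) gives $\mathrm{ps}(\Sigma)\ge np/36$. □

We now express the results in bits. For a notion $\mathsf X$, let $h_{\mathsf X}(n,\varepsilon)$ be the infimum of those $h$ such that every key distribution of min-entropy at least $h$ admits an $\mathsf X(\varepsilon)$-secure cipher for $n$ messages.

**Theorem 5.** Let $n\ge2$ and $0<\varepsilon\le2^{-12}$, and put
$$h^*=\max\{\log n+\tfrac12\log(1/\varepsilon),\ \log(1/\varepsilon)\}.$$
For $\mathsf X\in\{\mathsf{IND},\mathsf{SS},\mathsf{PS}_{C*},\mathsf{PS}_{CM}\}$,
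$$h^*-6\le h_{\mathsf X}(n,\varepsilon)\le h^*+11,\tag{12}$$
whereas
$$\log(n/\varepsilon)-6\le h_{\mathsf{PS}_{*M}}(n,\varepsilon)\le\log(n/\varepsilon)+1.\tag{13}$$
□

*Proof of Theorem 5:* For $p=2^{-h^*-11}$, Theorem 1 with $\theta=1/2$ gives $\mathrm{ind}(\Sigma)\le2^{-7}\varepsilon+\varepsilon/2\le\varepsilon$. By (2), the upper bound in (12) follows.

For $p=2^{6-h^*}$, we have $p\le1/n$, and either $n^2p^2=4096\varepsilon$ or $p=64\varepsilon$. In both cases Theorem 2 gives $\mathrm{ind}(n,p)>4\varepsilon$. By (2), the lower bound in (12) follows.

Finally, (13) follows from Theorem 4 with $p=64\varepsilon/n$ and with $p=\varepsilon/(2n)$. □

For instance, with $\ell$-bit messages and $\varepsilon=2^{-2\ell}$, the worst-case requirement is $2\ell\pm O(1)$ bits for IND and SS, but $3\ell\pm O(1)$ bits for $\mathsf{PS}_{*M}$. The gap can also be seen for a single explicit key.

**Example 2.** Take the key of Example 1 and embed $\mathcal M$ in $\mathcal C=\mathbb Z_R$. Let the $R$ equally likely keys act as the $R$ translations, and let $k^*$ leave the message unchanged. This cipher has $\mathrm{ind}(\Sigma)=u\le p/2$. In contrast, *every* cipher with the same key has $\mathrm{ps}(\Sigma)\ge np/36$. In particular, for $p=1/n$ the best IND advantage tends to $0$ as $n$ grows, while the best $\mathsf{PS}_{*M}$ advantage remains at least $1/36$. □

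In this example the unusual key $k^*$ is rarely drawn, so it costs little under IND. However, no choice of encryption map can hide it at the cryptograms it produces, and $\mathsf{PS}_{*M}$ examines those cryptograms individually. The gap found in [2] can therefore be forced by the key distribution alone, even when its min-entropy is well above $\log n$.

## Appendix

### A. Proof of Lemma 1

We first record that, for every positive function $Q$ on $\mathcal C$,
$$\mathrm{mi}(\Sigma)\le\max_m\sum_c\frac{(W(c|m)-Q(c))^2}{Q(c)}.\tag{14}$$
Indeed,
$$I(M;C)=\sum_{m,c}P_M(m)W(c|m)\ln\frac{W(c|m)}{Q(c)}-\sum_cP_C(c)\ln\frac{P_C(c)}{Q(c)}.$$
For $x\ge0$ and $q>0$ we have $x-q\le x\ln(x/q)\le(x-q)+(x-q)^2/q$. Apply the upper bound to the first sum and the lower bound to the second. The linear terms cancel, which gives (14).

Now place the keys one by one into $n$ groups indexed by $\mathbb Z_n$, always choosing a group of least current probability. The final probabilities $q_i$ have range at most $p$, so $|q_i-1/n|\le p$. Let the keys of group $i$ encrypt $m$ as $m+i$. Then $W(c|m)=q_{c-m}$, and $\mathrm{ind}(\Sigma)\le np/2$. Taking $Q=1/n$ in (14) gives $\mathrm{mi}(\Sigma)\le n^2p^2$.

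The bound on $\mathrm{ps}(\Sigma)$ is trivial if $np\ge1/2$. Otherwise,
$$d(P_{M|C}(\cdot|c),P_M)=\sum_mP_M(m)\frac{|W(c|m)-P_C(c)|}{2P_C(c)}\le\frac p{2(1/n-p)}\le np.\qquad\square$$

### B. Lemmas in the Proof of Lemma 2

The first lemma is a real-valued form of a folklore pigeonhole argument.

**Lemma 3.** Let $s\ge3$ and $a_1,\dots,a_s,b_1,\dots,b_s\in[1,2]$. There are nonempty $G,H\subseteq\{1,\dots,s\}$ with
$$\Big|\sum_{i\in G}a_i-\sum_{j\in H}b_j\Big|\le\frac4{s+2}.\qquad\square$$

*Proof:* The $(s+1)^2$ numbers $(a_1+\dots+a_i)+(b_1+\dots+b_j)$, $0\le i,j\le s$, lie in $[0,4s]$. Hence two distinct pairs $(i,j)$ and $(i',j')$, with $i\ge i'$, give numbers differing by at most
$$\frac{4s}{(s+1)^2-1}=\frac4{s+2}<1.$$
All terms are at least $1$, so necessarily $i>i'$ and $j<j'$. Take $G=\{i'+1,\dots,i\}$ and $H=\{j+1,\dots,j'\}$. □

The second lemma adapts the alias method [11] to indivisible entries.

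**Lemma 4.** Consider $N$ possibly empty lists of numbers in $[0,\delta]$, with overall sum $N\bar x$. The entries can be placed in $N$ bins so that each bin receives entries from at most two lists and has sum within $2\delta$ of $\bar x$. □

*Proof:* Represent each list by a segment, tiled by subsegments whose lengths are its entries. Segments of length zero are allowed. The mean length of the $N$ segments is $\bar x$.

While at least two segments remain, a shortest one has length at most $\bar x$, and another has length at least $\bar x$. Put the former into a new bin, and fill that bin to length $\bar x$ with an end piece cut from the latter. The remaining segments again have mean length $\bar x$. The last segment fills the last bin. Thus each bin contains at most two pieces.

Assign each entry to a piece containing the midpoint of its subsegment, breaking ties arbitrarily. The subsegments assigned to a piece $[\alpha,\beta]$ lie in $[\alpha-\delta/2,\beta+\delta/2]$ and cover $(\alpha+\delta/2,\beta-\delta/2)$. Their total length is therefore within $\delta$ of $\beta-\alpha$. □

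The third lemma applies the rounding method of [12] at successively finer scales.

**Lemma 5.** Let $\mathcal B_1,\dots,\mathcal B_D$ be disjoint nonempty blocks of weighted items. Suppose the weights in $\mathcal B_\tau$ have mean $\mu_\tau$ and range at most $\gamma$. Let $a(\tau,i)$ be nonnegative integers with $\sum_ia(\tau,i)=|\mathcal B_\tau|$. The items can be placed in boxes so that box $i$ receives exactly $a(\tau,i)$ items of $\mathcal B_\tau$ for every $\tau$, and has total weight within $4\gamma$ of $\sum_\tau a(\tau,i)\mu_\tau$. □

*Proof:* Call $\sum_\tau a(\tau,i)\mu_\tau$ the *nominal weight* of box $i$. We describe a refinement that halves the bound on the ranges and changes each nominal weight by at most $2\gamma$.

Leave blocks of constant weight unchanged. Split every other block at the midpoint of its extreme weights into nonempty parts $\mathcal B_\tau^-$ and $\mathcal B_\tau^+$. These have ranges at most $\gamma/2$, and their means satisfy $0\le g_\tau:=\mu_\tau^+-\mu_\tau^-\le\gamma$. Put
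$$x(\tau,i)=a(\tau,i)\,|\mathcal B_\tau^+|/|\mathcal B_\tau|.$$
Then $a(\tau,i)\mu_\tau=a(\tau,i)\mu_\tau^-+g_\tau x(\tau,i)$, and each row sum $\sum_ix(\tau,i)=|\mathcal B_\tau^+|$ is an integer.

We round $x$, freezing each entry once it is an integer. Suppose $f>0$ entries are fractional. Impose the following linear constraints on them:

- Preserve the sum of each row containing a fractional entry. Such a row contains at least two, so there are at most $f/2$ of these constraints.
- Preserve $\sum_\tau g_\tau x(\tau,i)$ for each column $i$ with at least three fractional entries. There are at most $f/3$ of these constraints.

There are fewer than $f$ constraints, so some nonzero direction preserves all of them. Move in that direction until an entry first becomes an integer, and repeat.

Each entry ends at the floor or ceiling of its initial value, and hence in $[0,a(\tau,i)]$. The weighted sum of a column can change only once it has at most two fractional entries. Each of these subsequently changes by less than $1$, so the weighted sum changes by at most $2\gamma$.

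Now require box $i$ to receive $x(\tau,i)$ items of $\mathcal B_\tau^+$ and $a(\tau,i)-x(\tau,i)$ items of $\mathcal B_\tau^-$. This is the desired refinement. After finitely many refinements all blocks have constant weight, so nominal and actual weights agree. The total change is at most $2\gamma(1+\frac12+\frac14+\cdots)=4\gamma$. □
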